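# The price of symmetry: lower bounds for symmetric formulations of minimum cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Carr, Konjevod, Little, Natarajan and Parekh gave a linear formulation of the minimum cut problem on $K_n$ with $O(n^2)$ variables and $O(n^3)$ inequalities. It depends on an ordering of the vertices, and they left open whether asymmetry is necessary for such a size. We prove that it is. Every formulation that is invariant under all permutations of the vertices has $\Omega(n^4)$ inequalities, and this is tight. The same tight bound holds for symmetric formulations of the subtour elimination polytope. We also consider minimum cut formulations that distinguish one root vertex and are symmetric in the others. These need $\Omega(n^3)$ variables or $\Omega(n^4)$ inequalities, and with $O(n^2)$ variables they need $2^{n^{\Omega(1)}}$ inequalities. The bounds for minimum cut apply to every relaxation with the stated symmetry that contains all cuts and gives the correct value on Hamilton cycles.

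## 1 Introduction

A problem on the complete graph does not depend on the names of the vertices, and the first linear program one writes for it usually does not either. Yannakakis [15] showed that such *symmetric* programs for matching and for the traveling salesman problem have exponential size. Since then it has been a basic question how much can be saved by giving symmetry up.

Savings are known in a few cases. Kaibel, Pashkovich and Theis [9] found superpolynomial savings for matchings of logarithmic cardinality. The permutahedron has a formulation of size $O(n\log n)$, due to Goemans [7], while Pashkovich [11] proved that symmetric ones have size $\Omega(n^2)$. For spanning trees there is little to save. Pokutta [13] showed that the optimal symmetric size is $\Theta(n^3)$, and Pelleriti and Pokutta [12] proved a lower bound of $\Omega(n^3/\log^7 n)$ without symmetry.

We show that for minimum cut and for the subtour relaxation, symmetry costs at least a factor of order $n$.

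### 1.1 Minimum cut and subtour elimination

The classical formulations of minimum cut combine several $s$-$t$ cut programs [5]. Using all pairs of terminals gives a symmetric program with $O(n^4)$ variables and inequalities. Fixing one terminal as a root reduces both numbers to $O(n^3)$. Multicommodity flow formulations of the subtour relaxation [14] behave in the same way.

Carr, Konjevod, Little, Natarajan and Parekh [3] went further by ordering all the vertices. Their program has $O(n^2)$ variables and $O(n^3)$ inequalities. By duality [10] they also obtained a formulation of the subtour relaxation with $O(n^3)$ sign-constrained variables and only $O(n^2)$ other constraints. They suggested that the extra asymmetry accounts for the improvement, and noted that a proof would follow from a tight lower bound for symmetric formulations.

Carr, Iglesias, Lancia and Moseley [2] later looked for smaller symmetric programs. They gave a relaxation for each possible cardinality of a side of the cut, and proved that it has the correct value when the cost vector is a Hamilton cycle. Combining all cardinalities takes $O(n^3)$ variables and $O(n^4)$ inequalities on $K_n$. Grouping the cardinalities geometrically gives a smaller program, which is no longer exact on Hamilton cycles.

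We know of no published lower bound for symmetric formulations of either problem beyond the quadratic bound given by dimension.

### 1.2 Our results

We treat two kinds of linear programs, each with a projection to the edge variables $x$.

- A *cut relaxation* contains the incidence vector of every cut in its projection, and implies $x(C)\ge2$ for every Hamilton cycle $C$. Its *width* is its number of variables.
- A *tour relaxation* contains the incidence vector of every Hamilton cycle in its projection, and implies $x(\delta(S))\ge2$ for every cut. Its *width* is its number of equations and inequalities other than sign constraints.

In both cases the *size* is the number of inequalities, including sign constraints. Every exact formulation of minimum cut is a cut relaxation, and every formulation of the subtour elimination polytope is a tour relaxation. Both programs of [3] have size $O(n^3)$ and width $O(n^2)$.

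A program is *symmetric* if it is invariant under all permutations of the vertices. It is *rooted* if it is invariant under all permutations fixing one given vertex. In particular, symmetric programs are rooted.

**Theorem 1.** *Every symmetric cut or tour relaxation on $K_n$ has size $\Omega(n^4)$. The smallest symmetric formulations of minimum cut and of the subtour elimination polytope have size $\Theta(n^4)$.*

Thus the size of the combined program of [2] is optimal among symmetric relaxations that are exact on Hamilton cycles. The next two theorems show that choosing a root does not suffice to match [3].

**Theorem 2.** *There is a constant $c>0$ such that, for large $n$, every rooted cut or tour relaxation has width at least $cn^3$ or size at least $cn^4$.*

The classical formulations therefore have optimal width, up to a constant factor, among rooted programs of size $o(n^4)$.

**Theorem 3.** *For every $A$ there is an $\varepsilon>0$ such that, for large $n$, every rooted cut or tour relaxation of width at most $An^2$ has size at least $2^{n^\varepsilon}$. Rooted cut or tour relaxations of polynomial size have width $\Omega(n^2\log\log n)$.*

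Our starting point is the method of Yannakakis [15], as developed in [9, 1, 4, 13]. In a small symmetric program, the slack of an inequality at $\delta(S)$ depends only on $|S|$ and on the membership of a few vertices in $S$. Typically one then shows that no certificate can be built from such local functions. Here certificates exist: by [2], three vertices suffice for each fixed value of $|S|$.

We prove instead that these certificates can hardly be shared between different cardinalities. This forces $\Omega(n)$ orbits of $\Omega(n^3)$ inequalities each. The closest precedent for a loss caused by varying cardinality is Pashkovich's quadratic bound for the cardinality indicating polytope [11].

### 1.3 Preliminaries

Let $V=\mathbb Z_n$, let $E$ be the edge set of the complete graph on $V$, and let $\mathcal S$ be the set of nonempty proper subsets of $V$. We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $x(I)=\sum_{i\in I}x_i$. Throughout, $n$ is sufficiently large.

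Let $H$ be the Hamilton cycle $0,1,\dots,n-1$. An *arc* is a member of $\mathcal S$ whose vertices are consecutive on $H$, and its *length* is its cardinality. For $S\subseteq V$ put
$$f(S)=\tfrac12|\delta(S)\cap H|-1 .$$
For $S\in\mathcal S$ this is the number of maximal arcs of $S$ minus one, while $f(\emptyset)=f(V)=-1$. We identify a set function with its multilinear polynomial in the variables $s_v$, where $s_v$ indicates $v\in S$. Thus $f=\sum_v s_v(1-s_{v+1})-1$. The *trace* of $S$ on $J$ is $S\cap J$.

A linear program consists of a polyhedron $Q$, given by equations and by inequalities $\sigma_1(y)\ge0,\dots,\sigma_M(y)\ge0$, together with an affine map $\pi$ to $\mathbb R^E$. Each variable has at most one sign constraint. Put
$$\widehat Q=\{(\pi(y),\sigma(y)) : y\in Q\}\subseteq\mathbb R^E\times\mathbb R^M .$$
The program is *invariant* under a permutation $g$ of $V$ if, for some permutation $\tau$ of the inequalities, the coordinate permutation $(x,u)\mapsto(gx,\tau u)$ preserves $\widehat Q$. This includes the usual situation in which relabeling vertices permutes the variables and constraints.

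We let $U=V$ in the symmetric case and $U=\{1,\dots,n-1\}$ in the rooted case. In both, $m=|U|$ and the group is $\Gamma=\mathrm{Sym}(U)$.

An *exact formulation* of minimum cut is a program in which the minimum of $c\cdot x$ equals the minimum cut value for every $c\ge0$. Then $\pi(Q)+\mathbb R^E_+$ is the dominant of the convex hull of the cuts. No cut of $K_n$ contains another, so each cut is a minimal point of this dominant and must lie in $\pi(Q)$. This is why exact formulations are cut relaxations.

## 2 Relaxations for minimum cut and the traveling salesman problem

We first recall the upper bounds. Let $\mathcal P$ be a set of ordered pairs of distinct vertices such that every cut separates one of the pairs. Consider the program
$$
\begin{aligned}
&x=\sum_{(r,t)\in\mathcal P}x^{rt},\qquad \sum_{(r,t)\in\mathcal P}(h^{rt}_t-h^{rt}_r)=1,\\
&h^{rt}_t\ge h^{rt}_r,\qquad x^{rt}_{uv}\ge \pm(h^{rt}_u-h^{rt}_v)\qquad\forall (r,t)\in\mathcal P,\ uv\in E .
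\end{aligned}
\tag{1}
$$
Every cut is feasible. Integrating over the level sets of $h^{rt}$ shows that $c\cdot x^{rt}$ is at least $h^{rt}_t-h^{rt}_r$ times the minimum cut value, so (1) is exact. For the subtour polytope, one takes the degree equations, the bounds $0\le x\le1$, and an $r$-$t$ flow of value 2 with capacities $x$ for every $(r,t)\in\mathcal P$.

Both programs have size and width $O(|\mathcal P|n^2)$. They are symmetric if $\mathcal P$ contains all ordered pairs, and rooted if $\mathcal P=\{(0,t):t\ne0\}$.

For the lower bounds we reduce both kinds of relaxation to one object. A *certifying family* is a finite set $\mathcal B$ of functions $\mathcal S\to\mathbb R_+$ that is closed under the action $(gb)(S)=b(g^{-1}S)$ of $\Gamma$ and satisfies
$$f=\sum_{b\in\mathcal B}\lambda_b\,b\quad\text{on }\mathcal S\tag{2}$$
for some $\lambda\ge0$. Its *rank* is the dimension of its linear span. The following is a version of the factorization argument of [15] that also keeps track of width.

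**Lemma 4.** *A $\Gamma$-invariant cut or tour relaxation of size $M$ and width $N$ yields a certifying family with at most $M+1$ members and rank at most $N+\binom n2+1$.*

*Proof.* Let $\mathcal G$ be the finite group of pairs $(g,\tau)$, with $g\in\Gamma$, that preserve $\widehat Q$. It projects onto $\Gamma$. Call an inequality *idle* if it is tight on all of $Q$.

For $S\in\mathcal S$ we define a convex set $Z(S)\subseteq\mathbb R_+^{\{0,\dots,M\}}$. For a cut relaxation it consists of the vectors $(1,u)$ with $(\chi^{\delta(S)},u)\in\widehat Q$. For a tour relaxation it consists of the vectors $z\ge0$ that vanish on idle inequalities and satisfy
$$x(\delta(S))-2=z_0+\sum_{i=1}^M z_iu_i\qquad\forall(x,u)\in\widehat Q .\tag{3}$$
These sets are nonempty, by definition in the first case and by Farkas' lemma in the second. Also $Z(gS)=\tau Z(S)$ for $(g,\tau)\in\mathcal G$, where $\tau$ fixes the index 0.

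Choose any $z(S)\in Z(S)$ and set
$$b(S)=\frac1{|\mathcal G|}\sum_{(g,\tau)\in\mathcal G}\tau^{-1}z(gS).$$
Then $b(S)\in Z(S)$ and $b(gS)=\tau b(S)$. Hence the coordinate functions $b_0,\dots,b_M$ form a set closed under $\Gamma$.

For a cut relaxation, Farkas' lemma expresses $x(H)-2$ on $\widehat Q$ as a nonnegative combination of $1,u_1,\dots,u_M$. Evaluating at the cuts gives (2). The vectors $b(S)$ lie in an affine image of $\mathbb R^N$, so the rank is at most $N+1$.

For a tour relaxation, evaluating (3) at a point above $\chi^H$ gives (2). To bound the rank, take $z=b(S)$ in (3). The difference of the two sides, as an affine function of $y$, vanishes on $Q$. It is therefore a linear combination of the equations and idle inequalities. Let $\rho_1,\dots,\rho_N$ be the affine functions defining the constraints other than sign constraints. We obtain an identity in $y$,
$$\pi(y)(\delta(S))-2-\sum_{j=1}^N\mu_j(S)\rho_j(y)=b_0(S)+\sum_{i\text{ a sign constraint}}\nu_i(S)\sigma_i(y),$$
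in which the multiplier of each non-idle inequality $i$ is $b_i(S)$. Comparing coefficients shows that every $b_i$ lies in the span of the constant 1, the $N$ functions $\mu_j$, and the $\binom n2$ functions $S\mapsto\chi^{\delta(S)}_e$. □

We need the standard theorem on subgroups of small index.

**Lemma 5** ([6], Theorems 5.2A and 5.2B)**.** *Let $m\ge10$ and $1\le r<m/4$. Every subgroup of $\mathrm{Sym}(U)$ of index less than $\binom mr$ contains $\mathrm{Alt}(U\setminus J)$ for some $J\subseteq U$ with $|J|<r$.*

Call $J\subseteq U$ a *support* of $b$ if, for $S\subseteq U$, the value $b(S)$ depends only on $|S|$ and $S\cap J$. An alternating group on at least three points is transitive on the subsets of each size. So by Lemma 5, a function whose orbit has fewer than $\binom mr$ members has a support with fewer than $r$ elements.

Suppose that supports $J_b$ of size at most $d$ have been chosen, and let $1\le d\le k\le m-d$. Every subset of $J_b$ is the trace of a $k$-subset of $U$. For any $S\subseteq U$, define $b^k(S)$ to be the value of $b$ on a $k$-subset of $U$ with the same trace on $J_b$ as $S$. We call $b^k$ a *layer* of $b$. It is nonnegative and depends only on the variables of $J_b$.

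Fix the multipliers in (2), and call $b$ *used* if $\lambda_b>0$. Since $f$ vanishes on arcs, so does every used function. The function
$$F^k=\sum_b\lambda_b\,b^k$$
is nonnegative on all subsets of $U$, and agrees with $f$ on those of size $k$. The following well-known fact describes the difference $F^k-f$.

**Lemma 6.** *Let $1\le r\le k\le m-r$. If a polynomial $p$ of degree at most $r$ vanishes on the $k$-subsets of $U$, then there is a unique multilinear $G$ of degree less than $r$ with $p(S)=(|S|-k)G(S)$ for all $S\subseteq U$.*

*Proof.* The inclusion matrix of $r$-sets against $k$-sets has rank $\binom mr$ [8]. So the space of such $p$ has dimension at most $\sum_{j<r}\binom mj$, which is the dimension of the space of possible $G$. The map $G\mapsto(|S|-k)G$ is injective, since a multilinear polynomial of degree less than $r$ that vanishes on all sets of size less than $r$ is zero. Hence it is bijective. □

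## 3 The quartic bound

The main step concerns cardinalities slightly below $n/2$. It shows that a three-vertex certificate for cardinality $k$ cannot also be tight at the two preceding cardinalities.

**Lemma 7.** *Let $2\le n-2k\le n/10^6$. Let $F$ be a sum of nonnegative functions on the subsets of $V$, each depending on at most three vertices. If $F=f$ on all $k$-sets, then $F$ is positive on some arc of length $k-1$ or $k-2$.*

*Proof.* Suppose that $F$ vanishes on all these arcs. Write
$$F=\sum_{|J|=3}\ \sum_{A\subseteq J}w_{J,A}\prod_{v\in A}s_v\prod_{v\in J\setminus A}(1-s_v),\qquad w\ge0 .\tag{4}$$
By averaging, we may assume that $F$ is invariant under the rotations and reflections of $H$. Lemma 6 gives $F=f+(|S|-k)G$ with $G$ of degree at most two. By uniqueness $G$ has the same invariance, so
$$G=\beta+\alpha\sum_v s_v+\sum_{0\le i<j<n}q_{j-i}\,s_is_j,\qquad q_t=q_{n-t}.$$

For $0\le L\le n$, let $F_L$ and $G_L$ be the values on a set of $L$ consecutive vertices. Then
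$$G_L=\beta+\alpha L+\sum_{t=1}^{L-1}(L-t)q_t,\qquad G_{t+1}-2G_t+G_{t-1}=q_t\quad(0<t<n),\tag{5}$$
and
$$F_0=-1-kG_0,\qquad F_n=-1+(n-k)G_n,\qquad F_L=(L-k)G_L\quad(0<L<n).\tag{6}$$
In particular $G_{k-1}=G_{k-2}=0$. Let $T=\{k-1,\dots,n-k+1\}$. We will derive incompatible bounds on $q(T)=\sum_{t\in T}q_t$.

*Step 1: $G$ is small on short arcs.* Let $X$ be an arc of length $L<k$. Split $V\setminus X$ into seven arcs whose lengths differ by at most one. Any four of them contain at least $(n-L)/2\ge k-L$ vertices in total. For each of the 35 choices of four, extend $X$ to a $k$-set by adding initial segments of the chosen arcs. Each resulting set $S$ has $F(S)=f(S)\le4$.

Every triple misses four of the seven arcs, so one of these 35 sets has the same trace on it as $X$. By (4), $0\le F_L\le140$. Since $k\ge0.495n$, equation (6) gives
$$|G_L|\le 4000/n\qquad(1\le L\le0.46n).\tag{7}$$

*Step 2: a lower bound on $q(T)$.* From $G_{k-1}=G_{k-2}$ we get $\alpha=-\sum_{t\le k-2}q_t$. Using (5) and $q_t=q_{n-t}$,
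$$G_n-G_0=\alpha n+\frac n2\sum_{t=1}^{n-1}q_t=\frac n2\,q(T).$$
By (6), the left side equals $(F_n+1)/(n-k)+(F_0+1)/k$. As $F\ge0$ and $n-k\le0.6n$, we obtain
$$0.3\,n^2q(T)\ge F_n+1 .\tag{8}$$

*Step 3: an upper bound on $q(T)$.* Put $a=\lfloor n/20\rfloor$. For $i\in V$, $t\in T$ and $a\le u\le9a$, let $v=n-t-u$ and consider the triple $J=\{i,\,i+u,\,i+u+v\}$. Its cyclic gaps are $u,v,t$, with $1\le u,v\le0.46n<t$. Since $t$ is the unique largest gap, different choices of $(i,t,u)$ give different triples.

Each point of $J$ lies in an arc that avoids the other two and has length at least $u+v-1=n-t-1\ge k-2$. So each one-element subset of $J$ is the trace of an arc of length $k-2$. It follows that $w_{J,A}=0$ whenever $|A|=1$.

Now compare the coefficients of $\prod_{j\in J}s_j$ in (4) and in $f+(|S|-k)G$. This gives
$$q_t+q_u+q_v=\sum_{A\subseteq J}(-1)^{3-|A|}w_{J,A}\le w_{J,J}.$$

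Let $\psi$ be the function that is 0 outside $(a,9a)$, is 1 on $[2a,8a]$, and is linear on $[a,2a]$ and $[8a,9a]$. Its values at the integers sum to $7a$. Since $F_n=\sum_Jw_{J,J}$ and $0\le\psi\le1$,
$$F_n\ge n\sum_{t\in T}\sum_{u=a}^{9a}\psi(u)\,(q_t+q_u+q_{n-t-u}).\tag{9}$$
Summing by parts twice and using (5),
$$\sum_u\psi(u)q_u=\frac{G_a-G_{2a}-G_{8a}+G_{9a}}a .$$
The sum $\sum_u\psi(u)q_{n-t-u}$ is given by the same expression with $G_{n-t-ja}$ in place of $G_{ja}$. All eight indices are in the range of (7), so each of the two sums has absolute value at most $16000/(an)$. Thus (9) gives
$$7an\,q(T)\le F_n+32000\,|T|/a .\tag{10}$$

Finally, $|T|=n-2k+3\le n/10^6+3$, so $32000|T|/a<1$ for large $n$. Also $7a\ge0.3n$, and $q(T)>0$ by (8). Hence (8) and (10) contradict each other. □

We next turn this into a count of orbits, in a form that also applies to the rooted case. Suppose $|\mathcal B|<\binom m4$, and call an orbit *large* if it has at least $\binom m3$ members.

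Choose a representative $b$ of each orbit. By Lemma 5 we can give it a support $J_b$ of size exactly three if the orbit is large, and of size at most two otherwise. Write every other member of the orbit as $gb$ for some $g$, and give it the support $gJ_b$.

Call an integer $k$ with $5\le k\le m-3$ *critical* if there are a used function $b$ with $|J_b|=3$ and an arc $X\subseteq U$ such that
$$|X|\ge k-2,\qquad |X\cap J_b|\le1,\qquad b^k(X)>0 .$$

**Lemma 8.** *If $|\mathcal B|<\binom m4$, then at most $8|\mathcal B|/\binom m3$ integers are critical.*

*Proof.* Let $k$, $b$ and $X$ be as in the definition, and put $A=X\cap J_b$. Since $|A|\le1$, the arc $X$ contains an arc with trace $A$ of every length $L$ with $3\le L\le k-2$. The function $b$ vanishes on arcs, so $b^L(A)=0$ for these $L$. Therefore the least $L\ge3$ with $b^L(A)>0$ is $k-1$ or $k$.

There are four subsets $A\subseteq J_b$ with $|A|\le1$, so $b$ has at most four such thresholds. By our choice of supports, all members of its orbit have the same thresholds. Each large orbit thus accounts for at most eight critical integers. □

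*Proof of Theorem 1.* The upper bounds were given in Section 2. For the lower bound, take the family $\mathcal B$ from Lemma 4, with $U=V$. We may assume $|\mathcal B|<\binom n4$. By Lemma 8 it suffices to show that each of the $\Omega(n)$ integers $k$ allowed in Lemma 7 is critical.

Apply Lemma 7 to $F^k$. We get a used function $b$ and an arc $X$ of length $k-1$ or $k-2$ with $b^k(X)>0$. Since $b$ vanishes on arcs, no arc of length $k$ has the same trace on $J_b$ as $X$.

If at most one point of $J_b$ lay outside $X$, we could extend $X$ to such an arc. So $|J_b\setminus X|\ge2$. If $|J_b|=2$, the trace is empty, and $V\setminus J_b$ contains an arc of length at least $(n-2)/2\ge k$. This is also impossible. Hence $|J_b|=3$ and $|X\cap J_b|\le1$, so $k$ is critical. □

## 4 Formulations with a root

In this section $U=\{1,\dots,m\}$ with $m=n-1$, and the arcs contained in $U$ are ordinary intervals. Interval notation refers to sets of integers, so $(i,j]=\{i+1,\dots,j\}$. Put $P=\lfloor m/4\rfloor$.

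### 4.1 Subcubic width

A bound on the rank limits both the degree of the layers and the way they vary with $k$.

**Lemma 9.** *Let $3\le d\le m/4$, and let $\mathcal B$ have rank $\rho<\binom P3$ and supports of size at most $d$.*

*(a) Every layer $b^k$ with $d\le k\le m-d$ has degree at most two.*

*(b) Let $q_{b,ij}(k)$ be the coefficient of $s_is_j$ in $b^k$. The functions $q_{b,ij}$ on $[d,m-d]$ span a space $\Phi$ of dimension at most $\rho/\binom P2$.*

*Proof.* Take distinct $i_1,\dots,i_r\in J_b$ and distinct $i'_1,\dots,i'_r\in U\setminus J_b$. Let $g_\ell$ be the transposition of $i_\ell$ and $i'_\ell$. The function $\prod_\ell(1-g_\ell)\,b$ lies in the span of $\mathcal B$. On $k$-subsets of $U$ it equals
$$\prod_{\ell=1}^r(s_{i_\ell}-s_{i'_\ell})\cdot\partial_{i_1}\cdots\partial_{i_r}b^k .\tag{11}$$

Suppose $b^k$ has degree at least three. Choose $r=3$ and a nonzero third derivative. Then (11) is nonzero on some $k$-set, because ensuring this requires prescribing at most $d$ members and at most $d$ nonmembers.

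Fix $P$ disjoint pairs in $U\setminus J_b$. A permutation fixing $J_b\setminus\{i_1,i_2,i_3\}$ pointwise can move the three pairs in (11) to any three of the fixed pairs. For any two of the resulting $\binom P3$ functions, transposing a suitable pair negates one and fixes the other. They are therefore orthogonal on the $k$-sets, contradicting the bound on $\rho$. This proves (a).

For $r=2$, the last factor of (11) is now $q_{b,i_1i_2}(k)$. Restrict attention to subsets of $U$ with sizes in $[d,m-d]$. For any two of $P$ fixed disjoint pairs, say $\{i,i'\}$ and $\{j,j'\}$, the span of $\mathcal B$ contains the space
$$\{(s_i-s_{i'})(s_j-s_{j'})\,\varphi(|S|):\varphi\in\Phi\}.$$
These $\binom P2$ spaces have dimension $\dim\Phi$ and are mutually orthogonal, as before. This proves (b). □

Under the hypotheses of Lemma 9, Lemma 6 gives a vector $\gamma\in\mathbb R^U$ and a number $\beta$, both depending on $k$, such that
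$$F^k(S)=f(S)+(|S|-k)(\gamma(S)-\beta)\qquad\forall S\subseteq U.\tag{12}$$
Taking $S=\emptyset$ shows that $\beta=(1+F^k(\emptyset))/k>0$.

*Proof of Theorem 2.* By Lemma 4 it suffices to show that a certifying family of rank less than $\binom P3$ has $\Omega(n^4)$ members. We may assume $|\mathcal B|<\binom m4$ and choose supports as in Section 3. We claim that every $k$ with $5\le k\le m/4$ is critical. Lemma 8 then finishes the proof.

First, $F^k$ is positive on some interval $X\subseteq[k,m-k]$ of length $k-1$ or $k-2$. Otherwise (12) gives $\gamma(X)=\beta$ for all these intervals. Comparing $[v,v+k-2]$ with $[v+1,v+k-2]$ then gives $\gamma_v=0$ for all $v\in[k,2k-2]$. But this implies $\beta=\gamma([k,2k-2])=0$, a contradiction.

So $b^k(X)>0$ for some used $b$, and no interval of length $k$ in $U$ has the same trace on $J_b$ as $X$. There must be a point of $J_b$ on each side of $X$, since otherwise $X$ could be extended. If $|J_b|=2$, the trace is empty, while $U\setminus J_b$ contains an interval of length at least $(m-2)/3\ge k$. Hence $|J_b|=3$ and $|X\cap J_b|\le1$, as claimed. □

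### 4.2 Quadratic width

Larger programs allow larger supports and many more orbits, so counting orbits no longer suffices. We use the dimension of $\Phi$ instead.

**Theorem 10.** *Let $d\ge3$ and $R\ge0$ be integers, put $K=d^{4^{R+3}}$, and suppose $m\ge100dK$. In the rooted case, every certifying family with fewer than $\binom m{d+1}$ members has rank at least $(R+1)\binom P2$.*

*Proof of Theorem 3.* For large $n$ we have $\binom P2\ge n^2/40$. If the width is at most $An^2$, Lemma 4 gives a family of rank at most $(A+1)n^2$. Take $R=\lceil40(A+1)\rceil$ and the largest $d$ allowed by Theorem 10, so that $d=n^{\Omega(1)}$. The family must then have at least $\binom m{d+1}\ge2^{d+1}$ members.

If instead the size is polynomial, the family has fewer than $\binom m{d+1}$ members for some constant $d$. The largest allowed $R$ is $\Omega(\log\log n)$. So the rank, and hence the width, is $\Omega(n^2\log\log n)$. □

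### 4.3 Proofs

Suppose $\mathcal B$ is a counterexample to Theorem 10. By Lemma 5 it has supports of size at most $d$. The lower bound on $m$ implies $(R+1)\binom P2\le\binom P3$. Hence Lemma 9 applies, and $\dim\Phi\le R$.

We first remove the effect of the two ends of $U$. For each used $b$, choose an interval of length $4K$ disjoint from $J_b$ in the first third of $U$, and another in the last third. This is possible because $m\ge100dK$. Let $I_b$ be the part of $J_b$ between these intervals. For $k\in[K,2K]$ and $S\subseteq\mathbb Z$, define
$$p_b^k(S)=b^k(S\cap I_b).$$
This is a nonnegative function of degree at most two. Its quadratic coefficients are among the $q_{b,ij}(k)$.

The function $p_b^k$ vanishes on $\emptyset$ and on every interval of length $k$ in $\mathbb Z$. Indeed, $U\setminus J_b$ contains an interval of length $k$, so $b^k(\emptyset)=0$. An interval of length $k$ that meets $I_b$ lies in $U$ and misses $J_b\setminus I_b$, so its value is a value of $b$ on an arc.

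If $S$ lies in the middle third of $U$, then
$$F^k(S)=\sum_{b\text{ used}}\lambda_b\,p_b^k(S).\tag{13}$$
In particular $F^k(\emptyset)=0$, so $\beta=1/k$ in (12). Since $F^k\ge0$ and $f$ vanishes on nonempty intervals, every interval $X\subseteq U$ satisfies
$$\gamma(X)\le1/k\ \text{ if }|X|<k,\qquad \gamma(X)\ge1/k\ \text{ if }|X|>k.\tag{14}$$

Call an interval $\Lambda\subseteq[K,2K]$ *$h$-rigid* if every $\varphi\in\Phi$ that vanishes on $h$ consecutive integers of $\Lambda$ vanishes on all of $\Lambda$. A space of small dimension must have rigid intervals. The next two lemmas show that they are incompatible with (12) unless $h$ is fairly large.

**Lemma 11.** *Let $\Lambda$ be $h$-rigid with $|\Lambda|\le K/(4d)$, and put $D=d^2h$. Let $k\in\Lambda$ and $[L-D,L]\subseteq\Lambda$. If $p_b^k((i,i+L])>0$, then both $i$ and $i+L$ are within distance $D$ of $I_b$.*

*Proof.* There are fewer than $d^2$ positive differences between points of $I_b$. Hence $[L-D,L]$ contains a set $\Theta$ of $h$ consecutive integers, none of which is such a difference.

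For all $t\in\Theta$, the intervals of length $t$ have the same collection of traces on $I_b$. To see this, consider a nonempty set of consecutive points of $I_b$, with first point $u$ and last point $v$. Let $u^-$ and $v^+$ be the neighboring points of $I_b$, taken to be $-\infty$ or $+\infty$ if absent. The set is a trace exactly when $v-u<t<v^+-u^-$, and this condition is constant on $\Theta$. The empty trace always occurs.

Fix $t\in\Theta$. Let $\mathcal L$ be the vector space of coefficient vectors $(q_{uv})$, indexed by pairs in $I_b$, for which $\sum q_{uv}s_us_v$ agrees with some linear form in $(s_v)_{v\in I_b}$ on all intervals of length $t$. For every $k'\in\Theta$, the function $p_b^{k'}$ vanishes on these intervals and has no constant term. So its vector of quadratic coefficients belongs to $\mathcal L$.

Apply to this vector any linear functional that annihilates $\mathcal L$. As a function of $k'$, the result lies in $\Phi$ and vanishes on $\Theta$. By rigidity it vanishes at $k$. Hence the quadratic coefficients of $p_b^k$ also belong to $\mathcal L$, and $p_b^k$ agrees with a linear form on all intervals of length $t$. It follows that
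$$\sum_{r\in\mathbb Z}p_b^k\big((z+rt,\ z+(r+1)t]\big)\tag{15}$$
is the sum of the coefficients of that form, and so does not depend on $z$.

Choose $z$ so that no point $z+rt$ is within distance $|\Lambda|$ of $I_b$. This excludes at most $d(2|\Lambda|+1)<K\le t$ residues. Since $|k-t|<|\Lambda|$, each interval in (15) then has the same trace as an interval of length $k$. So (15) is zero for this $z$, and hence for every $z$. Its terms are nonnegative, so $p_b^k$ vanishes on all intervals of length $t$.

If $i$ or $i+L$ were at distance more than $D$ from $I_b$, we could shorten $(i,i+L]$ at that end to length $t$ without changing its trace. Its value would then be zero. □

**Lemma 12.** *Let $\Lambda$ be $h$-rigid, with $|\Lambda|=4W\le K/(4d)$ for an integer $W\ge d^2h$. Then $W^3\le54\,d^3hK^2$.*

*Proof.* Let $k=\min\Lambda$, $D=d^2h$ and $z_0=\lfloor m/2\rfloor$. All sets below lie in the middle third of $U$. We estimate
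$$Y=\sum_{L\in(k+2W,\,k+3W]}\ \ \sum_{i\in(z_0,\,z_0+k+1]}F^k\big((i,i+L]\big)$$
in two ways.

*Lower bound.* Applying (14) to $(i,i+k+1]$ and using (12), we get
$$F^k\big((i,i+L]\big)\ge(L-k)\sum_{r=k+2}^{L}\gamma_{i+r}.$$
For fixed $r$, the sum of $\gamma_{i+r}$ over $k+1$ consecutive values of $i$ is at least $1/k$, again by (14). Therefore
$$Y\ge\sum_L\frac{(L-k)(L-k-1)}k\ge\frac{2W^3}K .\tag{16}$$

*Upper bound.* Cover the range of $i$ by at most $3K/W$ blocks $(z,z+W]$. Fix a block and put $z'=z+k+4W$. The right end $j=i+L$ then lies in $(z'-2W,z']$.

Start from $(i,j]$ and consider three operations on disjoint sets of vertices: add $(z,i]$, add $(j,z']$, and remove $(i,z+W]$. The third difference of a quadratic polynomial is zero. So the sum of $p_b^k$ over the four sets obtained by an even number of operations equals its sum over the four sets obtained by an odd number. By nonnegativity,
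$$p_b^k\big((i,j]\big)\le\xi_b(i)+\eta_b(j),\tag{17}$$
where
$$
\begin{aligned}
\xi_b(i)&=p_b^k\big((i,z']\big)+p_b^k\big((z,i]\cup(z+W,z']\big),\\
\eta_b(j)&=p_b^k\big((z,j]\big)+p_b^k\big((z+W,j]\big).
\end{aligned}
$$

Each of these four sets $S$ has $f(S)\le1$ and $k\le|S|\le k+4W$. It is also a disjoint union of at most three intervals shorter than $k$, so $\gamma(S)\le3/k$ by (14). Thus (12) gives $F^k(S)\le1+8W/k\le2$. By (13),
$$\sum_b\lambda_b\xi_b(i)\le4,\qquad\sum_b\lambda_b\eta_b(j)\le4 .$$

Lemma 11 applies to all our lengths $L$, since $D\le W$. For a fixed $b$, the left side of (17) is therefore zero unless both $i$ and $j$ lie in a set of at most $d(2D+1)\le3dD$ integers. So the contribution of the block to $Y$ is at most
$$3dD\sum_b\lambda_b\Big(\sum_i\xi_b(i)+\sum_j\eta_b(j)\Big)\le3dD\,(4W+8W).$$
Summing over the blocks gives $Y\le108\,d^3hK$. Together with (16), this proves the lemma. □

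*Proof of Theorem 10.* For $0\le j\le R+1$ let $W_j=K/d^{4^{j+2}}$, a positive integer. Since $d\ge3$, for $j\le R$ we have
$$4W_j\le\frac K{4d},\qquad W_j\ge d^2\cdot4W_{j+1},\qquad W_j^3>54\,d^3\cdot4W_{j+1}K^2 .$$
By Lemma 12, no interval of length $4W_j$ in $[K,2K]$ is $4W_{j+1}$-rigid.

Start with any interval $\Lambda_0\subseteq[K,2K]$ of length $4W_0$. Given $\Lambda_j$, there are a subinterval $\Lambda_{j+1}$ of length $4W_{j+1}$ and a function in $\Phi$ that vanishes on $\Lambda_{j+1}$ but not on all of $\Lambda_j$. Hence
$$R\ge\dim\Phi|_{\Lambda_0}>\dim\Phi|_{\Lambda_1}>\dots>\dim\Phi|_{\Lambda_{R+1}}\ge0,$$
which is impossible. □

## 5 Concluding remarks and open questions

Both stages of symmetry breaking in the known formulations give a provable gain. Choosing a root lowers the size from $\Theta(n^4)$ to $O(n^3)$. Ordering the remaining vertices, as in [3], lowers the width to $O(n^2)$, which no rooted program of polynomial size achieves.

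Our arguments give no lower bound for programs without symmetry. We also do not claim that Theorem 3 is tight. Is there a rooted exact formulation of minimum cut with polynomial size and $o(n^3)$ variables? By Theorem 2 it would need $\Omega(n^4)$ inequalities. Finally, our proofs use exact tightness on arcs, and it would be interesting to determine how the optimal symmetric size decreases when a factor $1+\varepsilon$ is allowed.
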